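# Time-Consistent Mean-Variance Portfolio Selection from Discrete to Continuous Time: Convergence and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Czichowsky (2013) proved that time-consistent mean-variance strategies in discrete time converge to their continuous-time counterpart. His theorem requires one risky asset, nested partitions, a bounded mean-variance tradeoff $K$ and three uniform conditions on the discretised markets. We consider a $d$-dimensional square-integrable semimartingale whose minimal martingale density is regular and satisfies the reverse Hölder inequality $R_2$, and arbitrary stopping-time partitions with vanishing mesh. The discrete Föllmer–Schweizer integrands converge for all square-integrable claims if and only if the discrete minimal densities satisfy $R_2$ uniformly. For the mean-variance strategies, a uniform $R_q$ inequality with any $q>1$ is sufficient. This removes two of the three uniform conditions and covers some unbounded tradeoffs. The mean-variance strategies converge along all such partitions if $\|K_T\|_\infty<\log 5$, and they can diverge along the dyadic partitions in a continuous Brownian model with $K_T\le\log 5$. For the Föllmer–Schweizer decomposition, the sharp constant is $\log 2$.

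## 1 Introduction

The mean-variance criterion of Markowitz [13] is time inconsistent: an investor who re-evaluates it later will in general abandon his original plan. Following Strotz [15], one can let him optimise only his current position and take his later decisions as given. In discrete time this is a backward recursion. In continuous time it has to be replaced by an infinitesimal condition, as in the Markovian theories of Basak and Chabakauri [1] and Björk, Khapko and Murgoci [3]. One then wants to know whether this condition describes the limit of the recursions.

For semimartingale prices, Czichowsky [7] introduced *locally mean-variance efficient (LMVE)* strategies and described them through the Föllmer–Schweizer (FS) decomposition of the mean-variance tradeoff $K$. His Theorems 5.5 and 5.9 give the convergence of the discrete FS integrands and of the discrete LMVE strategies. They concern one risky asset and nested deterministic partitions $\tau_n$, and they assume the following for large $n$.

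- **(H1)** $K$ is bounded.
- **(H2)** The tradeoffs $K^{\tau_n}$ of the discretised markets are uniformly bounded.
- **(H3)** Their jumps are bounded by a constant smaller than $1$.
- **(H4)** The ratio of the conditional variances of the drift and martingale increments of the price tends to $0$ in $L^\infty$.

The proof adapts the Picard iteration method of Briand, Delyon and Mémin [4] for backward stochastic differential equations.

That method has since been developed for nonlinear equations with jumps by Papapantoleon, Possamaï and Saplaouras [14]. For the present equation, their assumptions include (H2), vanishing jumps of $K^{\tau_n}$, and a quasi-left-continuous limit filtration with a predictable representation property. Convergence of discrete equilibria has also been proved by Bensoussan, Wong, Yam and Yung [2] for a model with a short-selling constraint, and, with rates, by Desmettre [10] for smooth uniformly elliptic diffusions. Divergence is known for backward equations with superlinear drivers; see Cheridito and Stadje [5]. The equation considered here is linear. As far as we know, [7] has remained the most general convergence result for LMVE strategies in semimartingale models.

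In this paper we allow any number of assets and any stopping-time partitions with vanishing mesh. Our standing assumption is the one used in [7] for existence and uniqueness: the minimal martingale density is regular and satisfies $R_2$. This is weaker than (H1). It does exclude models in which the conditional expectation of the remaining tradeoff is unbounded, such as those with an Ornstein–Uhlenbeck market price of risk.

Our first main result, Theorem 5.1, says that the FS integrands converge for all claims exactly when the discrete minimal densities satisfy $R_2$ uniformly. It also gives error bounds, and shows that a uniform $R_q$ inequality for some $q>1$ is sufficient for the LMVE strategies.

The second main result, Theorem 5.2, provides conditions that can be checked. Hypothesis (H2) alone gives both convergence theorems of [7]. For the LMVE strategies, (H1) and a weakened form of (H4) also suffice. So does (H1) if the increments of $K$ along the partitions are bounded by a constant below $\log5$. A further condition covers some unbounded tradeoffs.

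The third main result, Theorem 6.1, shows that $\log 5$ is sharp, as is the corresponding constant $\log 2$ for the FS decomposition. In particular, (H1) alone does not imply convergence, even for continuous prices.

The proof in [7] treats the myopic demand and the hedging demand separately. This is impossible in our generality, because the myopic demands need not converge (Example 4.4). We separate consistency from stability instead, in the spirit of Lax and Richtmyer [12]. Consistency turns out to be automatic, and the sharp constants come from a one-period inequality for the discrete minimal density.

Section 2 fixes the setting. Sections 3 and 4 treat discrete and continuous time. Section 5 proves the convergence results, and Section 6 contains the counterexamples.

## 2 Formulation of the problem and preliminaries

We work on a filtered probability space with the usual conditions, a finite horizon $T$ and $\mathcal F=\mathcal F_T$; see [9] for the general theory. The discounted price is an $\mathbb R^d$-valued semimartingale $S=S_0+M+A$. Here $M$ is a square-integrable martingale and $A$ is predictable with square-integrable variation. Products of vectors are scalar products.

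Put $\|\vartheta\|:=\|\vartheta\cdot M_T\|_2$. The space $\Theta$ of strategies consists of all $\vartheta\in L^2(M)$ with $\int_0^T|\vartheta\,dA|\in L^2$. The criterion at time $t$ is
$$U_t(\vartheta)=E[\vartheta\cdot S_T\mid\mathcal F_t]-\tfrac\gamma2\operatorname{Var}[\vartheta\cdot S_T\mid\mathcal F_t].$$
All solutions are proportional to $1/\gamma$, so we take $\gamma=1$.

We assume the *structure condition* $A=\langle M,N\rangle$, where $N=\lambda\cdot M$ with $\lambda\in L^2_{loc}(M)$. The *mean-variance tradeoff* is $K=\langle N\rangle$. The letter $C$ denotes constants that may depend on the market and on fixed parameters, but never on a partition. We assume throughout:

**(R)** For every stopping time $\sigma\le T$, the process ${}^\sigma\mathcal E:=\mathcal E(-1_{(\sigma,T]}\cdot N)$ is a martingale, and $E[({}^\sigma\mathcal E_T)^2\mid\mathcal F_\sigma]\le C$.

In the language of [6], $\mathcal E(-N)$ is regular and satisfies $R_2(P)$. For any locally square-integrable martingale $X$ null at $0$,
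$$\mathcal E(X)^2e^{-\langle X\rangle}\ \text{ is a supermartingale},\tag{2.1}$$
since $\mathcal E(X)^2/\mathcal E(\langle X\rangle)$ is a nonnegative local martingale and $\mathcal E(\langle X\rangle)e^{-\langle X\rangle}$ decreases. Hence (R) holds whenever $K$ is bounded. We use the following result of Choulli, Krawczyk and Stricker [6, Proposition 3.10 and Theorem 5.5].

**Proposition 2.1.** *Under (R):*

1. *$E[K_T-K_\sigma\mid\mathcal F_\sigma]\le C$ for all stopping times $\sigma\le T$.*
2. *Every $H\in L^2$ has a unique FS decomposition $H=H_0+\xi\cdot S_T+L_T$, where $H_0\in L^2(\mathcal F_0)$, $\xi\in\Theta$, and $L$ is a square-integrable martingale, null at $0$ and strongly orthogonal to $M$. The integrand $\Xi H:=\xi$ satisfies $\|\Xi H\|\le C\|H\|_2$.*

Let $X$ be adapted and RCLL. Applying part 1 at the first time $X^2$ exceeds a level, and integrating over the levels, gives
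$$E\int_0^TX_{t-}^2\,dK_t\le C\,E\sup_tX_t^2.\tag{2.2}$$
Take for $X$ the martingale generated by a nonnegative $Y\in L^2$. The Kunita–Watanabe and Doob inequalities yield $E[Y\int|\vartheta\,dA|]=E\int X_-|\vartheta\,dA|\le C\|Y\|_2\|\vartheta\|$. So $\Theta=L^2(M)$, and with part 2,
$$\Big\|\int_0^T|\vartheta\,dA|\Big\|_2\le C\|\vartheta\|,\qquad C^{-1}\|\vartheta\|\le\|\vartheta\cdot S_T\|_2\le C\|\vartheta\|.\tag{2.3}$$
Convergence of strategies always refers to $\|\cdot\|$. By (2.3), it implies convergence of the gains processes in $\mathcal H^2$.

A *partition* $\tau$ is a finite family of stopping times $0=t_0\le\dots\le t_m=T$, with mesh $|\tau|=\max_i(t_i-t_{i-1})$. We write $I_i=(t_{i-1},t_i]$ and $\Delta_iX=X_{t_i}-X_{t_{i-1}}$. The symbols $E_i$, $\operatorname{Var}_i$ and $\operatorname{Cov}_i$ are conditional on $\mathcal F_{t_{i-1}}$. Since $A$ is predictable, every square-integrable martingale $X$ and every $\delta\in\Theta$ satisfy
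$$E_i\Big[\Delta_iX\int_{I_i}\delta\,dA\Big]=E_i\int_{I_i}(X_{t-}-X_{t_{i-1}})\,\delta_t\,dA_t.\tag{2.4}$$

## 3 Discrete time

Fix a partition $\tau$. Let $\Theta^\tau$ consist of the strategies $\sum_i\vartheta_i1_{I_i}\in\Theta$ with $\mathcal F_{t_{i-1}}$-measurable $\vartheta_i$. Put $\Delta_i\bar M=\Delta_iS-E_i\Delta_iS$ and $\Sigma_i=\operatorname{Cov}_i(\Delta_iS)$, with pseudoinverse $\Sigma_i^+$. Then
$$\pi_iY:=\big(\Sigma_i^+E_i[Y\Delta_i\bar M]\big)\,\Delta_i\bar M$$
defines mutually orthogonal projections in $L^2$. We have $\pi_iY=\pi_iE[Y\mid\mathcal F_{t_i}]$ and $E_i(\pi_iY)^2\le\operatorname{Var}_iY$.

Let $w_i=1-{}^{t_{i-1}}\mathcal E_{t_i}$. Condition (R) and integration by parts give $E_iw_i=0$ and $E_i[(1-w_i)\Delta_iS]=0$. Define
$$\lambda_i^\tau=\Sigma_i^+E_i\Delta_iS,\qquad u_i=\pi_iw_i=\lambda_i^\tau\Delta_i\bar M,\qquad \kappa_i=E_iu_i^2,\qquad K_T^\tau=\sum_i\kappa_i.$$
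Thus $\lambda^\tau$ is the myopic strategy and $K^\tau_T$ is the tradeoff of the discretised market. We have
$$E_i[u_i\Delta_i\bar M]=E_i\Delta_iS,\qquad \kappa_i=E_i[u_iw_i]\le E_iw_i^2\le C.\tag{3.1}$$
The first inequality is the Hansen–Jagannathan bound [11].

**Lemma 3.1.** *For every $\mathcal F_{t_{i-1}}$-measurable $y$,*
$$C^{-1}E_i(y\Delta_iM)^2\le E_i(y\Delta_i\bar M)^2\le C\,E_i(y\Delta_iM)^2.$$
*Moreover, $\kappa_i\le C\,E_i\Delta_iK$.*

*Proof.* Apply (2.3) to $y1_F1_{I_i}$, for sets $F\in\mathcal F_{t_{i-1}}$ on which $y$ is bounded. This shows that $E_i(y\Delta_iM)^2$ and $E_i(y\Delta_iS)^2$ are comparable. By (3.1),
$$E_i(y\Delta_i\bar M)^2\le E_i(y\Delta_iS)^2\le(1+\kappa_i)E_i(y\Delta_i\bar M)^2,$$
which proves the first claim. For $y=\lambda_i^\tau$, the Kunita–Watanabe inequality now gives $\kappa_i=E_i[y\Delta_iA]\le(C\kappa_iE_i\Delta_iK)^{1/2}$. ∎

The *discrete FS integrand* $\Xi^\tau H$ of $H\in L^2$ is the $\xi\in\Theta^\tau$ with $\pi_i(H-\xi\cdot S_T)=0$ for all $i$. In terms of $V_k=E[H-\int_{t_k}^T\xi\,dS\mid\mathcal F_{t_k}]$, this reads
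$$V_m=H,\qquad \xi_i\Delta_i\bar M=\pi_iV_i,\qquad V_{i-1}=E_i[(1-u_i)V_i].\tag{3.2}$$

A strategy $\hat\vartheta^\tau\in\Theta^\tau$ is *LMVE along $\tau$* if each $\hat\vartheta_i^\tau$ maximises $U_{t_{i-1}}$ when the other positions are fixed. The first-order condition of this concave problem is $\pi_i(\hat\vartheta^\tau\cdot S_T)=u_i$. In terms of the expected future gains $Z_k^\tau=E[\int_{t_k}^T\hat\vartheta^\tau dS\mid\mathcal F_{t_k}]$, it becomes the recursion of [7, Lemma 3.2]:
$$Z_m^\tau=0,\qquad\hat\vartheta_i^\tau\Delta_i\bar M=u_i-\pi_iZ_i^\tau,\qquad Z_{i-1}^\tau=E_i[(1-u_i)Z_i^\tau]+\kappa_i.\tag{3.3}$$
By (3.1) and Lemma 3.1, both recursions determine unique elements of $\Theta^\tau$.

The discrete minimal densities, which may be signed, and their reverse Hölder constants are
$$D_{k,l}=\prod_{k<i\le l}(1-u_i),\qquad \Gamma_q(\tau)=\max_k\big\|E\big[|D_{k,m}|^q\mid\mathcal F_{t_k}\big]\big\|_\infty,\qquad 1<q\le2.$$
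Each $\Gamma_q(\tau)$ is finite by (3.1).

**Proposition 3.2.** *The norm of $\Xi^\tau:L^2\to\Theta$ satisfies*
$$\|\Xi^\tau\|_{op}\le C\,\Gamma_2(\tau),\qquad \Gamma_2(\tau)\le(1+C\|\Xi^\tau\|_{op})^2.$$
*Moreover, for all $\xi\in\Theta^\tau$,*
$$\|\xi\|\le C\,\Gamma_2(\tau)\Big\|\sum_i\pi_i(\xi\cdot S_T)\Big\|_2.\tag{3.4}$$

*Proof.* Write $\Gamma=\Gamma_2(\tau)$, $Q_k=E[D_{k,m}^2\mid\mathcal F_{t_k}]\in[1,\Gamma]$ and $g_k=Q_k-\frac12$. Then $E_i[(1-u_i)^2g_i]=g_{i-1}-\kappa_i/2$. By (3.2) and the Cauchy–Schwarz inequality,
$$E_i\frac{V_i^2}{g_i}\ge\frac{V_{i-1}^2}{g_{i-1}-\kappa_i/2}\ge\frac{V_{i-1}^2}{g_{i-1}}+\frac{\kappa_iV_{i-1}^2}{2\Gamma^2}.$$
Summing gives $E\sum_i\kappa_iV_{i-1}^2\le4\Gamma^2\|H\|_2^2$.

Let $v=E\sum_i\operatorname{Var}_iV_i$. Since $|E_i[V_i-V_{i-1}]|\le(\kappa_i\operatorname{Var}_iV_i)^{1/2}$,
$$v\le E\sum_i(V_i-V_{i-1})^2\le\|H\|_2^2-2E\sum_iV_{i-1}E_i[V_i-V_{i-1}]\le\|H\|_2^2+4\Gamma\|H\|_2\sqrt v.$$
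So $\sqrt v\le5\Gamma\|H\|_2$, and Lemma 3.1 gives the first bound. Applying it to $H=\sum_i\pi_i(\xi\cdot S_T)$, for which $\Xi^\tau H=\xi$, gives (3.4).

Conversely, (2.3) yields $\|V_k\|_2\le(1+C\|\Xi^\tau\|_{op})\|H\|_2$. For $H=1_FD_{k,m}$ with $F\in\mathcal F_{t_k}$, we have $V_k=1_FQ_k$ and $\|H\|_2^2=E[1_FQ_k]$. As $F$ is arbitrary, the second bound follows. ∎

## 4 Continuous time

Choose a strictly increasing, integrable, predictable process $B$ with respect to which $\langle M\rangle$ is absolutely continuous, and let $P_B=P\otimes dB$. As in [7, Definition 4.1], a strategy $\vartheta\in\Theta$ is *LMVE* if
$$\liminf_{n\to\infty}\sum_i\frac{U_{t_{i-1}}(\vartheta)-U_{t_{i-1}}(\vartheta+\delta1_{I_i})}{E_i\Delta_iB}\,1_{I_i}\ge0\qquad P_B\text{-a.e.}\tag{4.1}$$
for all $\delta\in\Theta$, along all nested deterministic partitions $\tau_n$ with $|\tau_n|\to0$.

The next lemma is a form of [7, Theorems 4.6 and 4.7]. We include a proof because the original argument needs a modification when $A$ jumps at random times; see Example 4.4.

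**Lemma 4.1.** *A strategy $\vartheta$ is LMVE if and only if the martingale $R_t=E[\vartheta\cdot S_T\mid\mathcal F_t]$ satisfies $\langle R,M\rangle=A$. The unique such strategy is $\hat\vartheta=\Xi N_T$.*

*Proof.* Let $f=\delta\,d(\langle R,M\rangle-A)/dB$. By (2.4), the numerator in (4.1) equals
$$E_i\int_{I_i}f\,dB+E_i\int_{I_i}(R_{t-}-R_{t_{i-1}})\,\delta_t\,dA_t+\frac12\operatorname{Var}_i\int_{I_i}\delta\,dS.$$
After division by $E_i\Delta_iB$, the first two terms are $P_B$-conditional expectations with respect to $\sigma$-fields that increase to the predictable $\sigma$-field. The first converges a.e. to $f$. The second converges a.e. to $0$ by Hunt's lemma [9, V.45], since its integrand tends to $0$ and is dominated by $2\sup_{s<t}|R_s|\,|\delta\,dA/dB|\in L^1(P_B)$.

With $V=\int|\delta\,dA|$, the third term lies between $0$ and $E_i\int_{I_i}(d\langle\delta\cdot M\rangle+2V\,dV)$. After division it is therefore a.e. bounded in $n$.

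Hence $f=0$ implies (4.1). Conversely, the third term is quadratic in $\delta$, so (4.1) for all $\pm\delta/k$, $k\in\mathbb N$, implies $f=0$. This proves the equivalence. Finally, $\langle R,M\rangle=A$ says that $N-R$ is strongly orthogonal to $M$, that is, $\vartheta=\Xi N_T$. ∎

From now on, $R_t=E[\hat\vartheta\cdot S_T\mid\mathcal F_t]$ and $Z_t=R_t-\hat\vartheta\cdot S_t=E[\int_t^T\hat\vartheta\,dA\mid\mathcal F_t]$.

**Lemma 4.2.** *We have $E[\int_\sigma^T|\hat\vartheta\,dA|\mid\mathcal F_\sigma]\le C$ for all stopping times $\sigma\le T$. In particular, $Z$ is bounded.*

*Proof.* Let $L=N-R+R_0$ and $F\in\mathcal F_t$. Then
$$1_F(N_T-N_t)=-1_FZ_t+\int_t^T1_F\hat\vartheta\,dS+1_F(L_T-L_t).$$
Condition (R) also holds with horizon $t$, so $1_FZ_t$ has an FS decomposition on $[0,t]$. The FS integrand of the left side thus equals $1_F\hat\vartheta$ on $(t,T]$. Proposition 2.1 gives
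$$\|1_F1_{(t,T]}\hat\vartheta\|^2\le C\,E[1_F(K_T-K_t)]\le C\,P(F).$$
So $E[\langle\hat\vartheta\cdot M\rangle_T-\langle\hat\vartheta\cdot M\rangle_t\mid\mathcal F_t]\le C$, and this extends to stopping times by right-continuity. The Kunita–Watanabe inequality and Proposition 2.1 give the claim. ∎

We next show that the continuous-time optimality conditions almost imply the discrete ones. For $\vartheta\in\Theta$ and a square-integrable martingale $X$, set
$$d_\tau(\vartheta)=\inf_{\psi\in\Theta^\tau}\|\vartheta-\psi\|,\qquad \varepsilon_\tau(X)^2=E\sum_i\int_{I_i}(X_{t-}-X_{t_{i-1}})^2\,dK_t.$$
Jensen's inequality and predictable projection give
$$\varepsilon_\tau(X)^2\le E\sum_i(\Delta_iX)^2\Delta_iK\le\max_i\|\Delta_iK\|_\infty\,\|X_T\|_2^2.\tag{4.2}$$

**Lemma 4.3.** *If $\langle X,M\rangle=\alpha A$ for a constant $\alpha$, then*
$$\Big\|\sum_i(\pi_iX_T-\alpha u_i)\Big\|_2\le C\,\varepsilon_\tau(X).$$
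*If $|\tau_n|\to0$ a.s., then $\varepsilon_{\tau_n}(X)\to0$ for every square-integrable martingale $X$, and $d_{\tau_n}(\vartheta)\to0$ for every $\vartheta\in\Theta$.*

*Proof.* Choose $\delta\in\Theta^\tau$ with $\delta_i\Delta_i\bar M=\pi_iX_T-\alpha u_i$. By (3.1) and the assumption on $X$,
$$E\sum_i(\delta_i\Delta_i\bar M)^2=E\sum_i\big(\Delta_iX\,\delta_i\Delta_iS-\alpha\,\delta_i\Delta_iA\big)=E\sum_i\Delta_iX\,\delta_i\Delta_iA.$$
By (2.4) and the Kunita–Watanabe inequality, this is at most $\varepsilon_\tau(X)\|\delta\|$. Lemma 3.1 gives the estimate.

For $t>0$, the left endpoint of the interval containing $t$ is strictly smaller than $t$ and tends to $t$. So $\varepsilon_{\tau_n}(X)\to0$ by dominated convergence; the majorant $4\sup_{s<t}X_s^2$ is integrable by (2.2). Finally, bounded continuous adapted processes $\psi$ are dense in $L^2(M)$, and for them $\sum_i\psi_{t_{i-1}}1_{I_i}\to\psi$. ∎

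No continuity of $A$ was needed here. The situation is different for the myopic strategies.

**Example 4.4.** Let $T=1$, let $\sigma$ be the first time a Brownian motion $W$ hits $1$, and let $\zeta$ be an independent symmetric sign revealed at $\sigma$. For $S=(\frac12+\zeta)1_{[\sigma,\infty)}$ we have $\lambda=\frac12$ and $K_T\le\frac14$. Take the uniform partition of mesh $h$ and put $p_i=P(\sigma\in I_i\mid\mathcal F_{t_{i-1}})$. Then $\lambda_i^\tau=2/(5-p_i)$ on $\{p_i>0\}$, so
$$\|\lambda^\tau-\lambda\|^2\ge\tfrac1{100}\sum_iE[p_i(1-p_i)^2].$$
On $\{\sigma>t_{i-1},\ \sqrt h\le1-W_{t_{i-1}}\le2\sqrt h\}$, the variable $p_i$ is bounded away from $0$ and $1$. By the reflection principle, this event has probability at least a constant times $h$ when $t_{i-1}\ge\frac12$ and $h$ is small. Hence $\lambda^\tau\not\to\lambda$ as $h\to0$, although $\hat\vartheta^\tau\to\hat\vartheta$ by Theorem 5.2 below.

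The same estimate shows that $\sum_iE[p_i(1-p_i)]\not\to0$. So [7, Lemma 4.4], which asserts that conditional variances of predictable increments are negligible, fails for $X=1_{[\sigma,\infty)}$ and $B_t=t+X_t$. The two convergence theorems of [7] remain valid, being special cases of Theorem 5.2.

## 5 Convergence of solutions

**Theorem 5.1.** *Assume (R), and let $(\tau_n)$ be partitions with $|\tau_n|\to0$ a.s.*

1. *We have $\Xi^{\tau_n}H^n\to\Xi H$ for all sequences $H^n\to H$ in $L^2$ if and only if $\sup_n\Gamma_2(\tau_n)<\infty$. If this condition fails, there is an $H\in L^2$ with $\sup_n\|\Xi^{\tau_n}H\|=\infty$.*
2. *For every partition $\tau$ and all $H,H'\in L^2$, with $L$ the orthogonal martingale in the FS decomposition of $H$,*
$$\|\Xi^\tau H'-\Xi H\|\le C\,\Gamma_2(\tau)\big(\|H'-H\|_2+d_\tau(\Xi H)+\varepsilon_\tau(L)\big),$$
$$\|\hat\vartheta^\tau-\hat\vartheta\|\le C\,\Gamma_2(\tau)\big(d_\tau(\hat\vartheta)+\varepsilon_\tau(R)\big).$$
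3. *If $\sup_n\Gamma_q(\tau_n)<\infty$ for some $q\in(1,2]$, then $\hat\vartheta^{\tau_n}\to\hat\vartheta$.*

*Proof.* We begin with part 2. For $\psi\in\Theta^\tau$,
$$\pi_i\big((\Xi^\tau H'-\psi)\cdot S_T\big)=\pi_i\big(H'-H+(\Xi H-\psi)\cdot S_T\big)+\pi_iL_T,$$
$$\pi_i\big((\hat\vartheta^\tau-\psi)\cdot S_T\big)=\pi_i\big((\hat\vartheta-\psi)\cdot S_T\big)+u_i-\pi_iR_T.$$
Insert these identities into (3.4). Apply (2.3) and Lemma 4.3, with $\alpha=0$ for $L$ and $\alpha=1$ for $R$, and minimise over $\psi$. This proves part 2.

Sufficiency in part 1 follows from part 2 and Lemma 4.3. The rest of part 1 follows from Proposition 3.2 and the Banach–Steinhaus theorem.

For part 3, write $\tau=\tau_n$. Let $\varphi\in\Theta^\tau$ be the one-step best reply to $\hat\vartheta$, defined by $\varphi_i\Delta_i\bar M=u_i-\pi_iZ_{t_i}$. Since $\Delta_iZ=\Delta_iR-\int_{I_i}\hat\vartheta\,dS$, every $\psi\in\Theta^\tau$ satisfies
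$$(\varphi_i-\psi_i)\Delta_i\bar M=u_i-\pi_iR_T+\pi_i\int_{I_i}(\hat\vartheta-\psi)\,dS.$$
Lemmas 3.1 and 4.3, together with (2.3) on each $I_i$, give
$$\|\varphi-\hat\vartheta\|\le C\big(d_\tau(\hat\vartheta)+\varepsilon_\tau(R)\big)\to0.\tag{5.1}$$

It remains to compare $\hat\vartheta^\tau$ with $\varphi$. For $e_i=Z_i^\tau-Z_{t_i}$, (3.3) yields $e_m=0$ and
$$(\hat\vartheta_i^\tau-\varphi_i)\Delta_i\bar M=-\pi_ie_i,\qquad e_{i-1}=E_i[(1-u_i)e_i]+r_i,\tag{5.2}$$
where
$$r_i=\kappa_i+E_i[(1-u_i)\Delta_iZ]=E_i\int_{I_i}(\varphi-\hat\vartheta)\,dA.$$
By the second expression, (2.3) and (5.1), the sum $\rho=\sum_i|r_i|$ tends to $0$ in $L^1$.

We now bound the higher moments of $\rho$. Say that nonnegative $\mathcal F_{t_{i-1}}$-measurable variables $x_i$ have *bounded potential* if $E[\sum_{i>k}x_i\mid\mathcal F_{t_k}]\le C$ for all $k$. Successive conditioning then gives the classical energy inequality $E(\sum_ix_i)^l\le l!\,C^l$.

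The $\kappa_i$ have bounded potential by Lemma 3.1 and Proposition 2.1. So do the $|E_i\Delta_iZ|$, by Lemma 4.2. The same holds for the $E_i(\Delta_iZ)^2$, because $Z$ is bounded and
$$\sum_{i>k}(\Delta_iZ)^2=-Z_{t_k}^2-2\sum_{i>k}Z_{t_{i-1}}\Delta_iZ.$$
By the first expression for $r_i$, the $|r_i|$ have bounded potential as well. Thus all moments of $\rho$ and $K_T^\tau$ are bounded in $n$, and $\rho\to0$ in every $L^p$ with $p<\infty$.

Let $q'=q/(q-1)\ge2$. Iterating (5.2), and using that $D_{k,\cdot}$ is a martingale, we obtain
$$|e_k|\le E\Big[\sum_{j>k}|D_{k,j-1}|\,|r_j|\ \Big|\ \mathcal F_{t_k}\Big]\le E\big[|D_{k,m}|\rho\mid\mathcal F_{t_k}\big]\le\Gamma_q(\tau)^{1/q}E[\rho^{q'}\mid\mathcal F_{t_k}]^{1/q'}.$$
By Doob's inequality, $e^*=\max_k|e_k|$ tends to $0$ in $L^{2q'}$, hence in $L^4$.

Finally let $v=E\sum_i\operatorname{Var}_ie_i$. Since $E_i[e_i-e_{i-1}]=E_i[u_ie_i]-r_i$,
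$$v\le-2E\sum_ie_{i-1}E_i[e_i-e_{i-1}]\le2E[e^*\rho]+2\big(E[(e^*)^2K_T^\tau]\big)^{1/2}\sqrt v.$$
So $v\to0$. By (5.2) and Lemma 3.1, $\|\hat\vartheta^\tau-\varphi\|^2\le Cv\to0$, which with (5.1) proves part 3. ∎

The next theorem gives conditions under which the constants $\Gamma_q(\tau_n)$ are bounded. Put
$$\omega(h)=\sup_t\big\|E[K_{(t+h)\wedge T}-K_t\mid\mathcal F_t]\big\|_\infty.$$

**Theorem 5.2.** *Assume (R), and let $(\tau_n)$ be partitions with $|\tau_n|\to0$ a.s. Then $\hat\vartheta^{\tau_n}\to\hat\vartheta$ if one of the following holds for all large $n$, with constants independent of $n$.*

- *(a) $K_T^{\tau_n}$ is bounded by a constant.*
- *(b) The partitions are deterministic, and $\omega(h)\to0$ as $h\to0$.*
- *(c) $K$ is bounded, and $\operatorname{Cov}_i(\Delta_iA)\le\theta^2\operatorname{Cov}_i(\Delta_iS)$ in the matrix order for all $i$, where $0\le\theta<1$.*
- *(d) $K$ is bounded, and $\|\Delta_iK\|_\infty\le c$ for all but at most $j_0$ indices $i$, where $0<c<\log5$.*

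*Under (a), under (b), and under (d) with $c<\log2$, we also have $\Xi^{\tau_n}H^n\to\Xi H$ whenever $H^n\to H$ in $L^2$.*

Condition (a) is (H2), so the theorem contains Theorems 5.5 and 5.9 of [7]. Hypotheses (H1) and (H4) imply (c) with an arbitrarily small $\theta$.

Cases (c) and (d) rest on three one-period lemmas. Fix a step $i$ and write $u,w,\kappa$ for $u_i,w_i,\kappa_i$. For $\ell\in(0,\frac14]$, consider the predictable time
$$\sigma=\inf\{t>t_{i-1}:K_t-K_{t_{i-1}}\ge\ell\},\qquad\inf\emptyset=\infty.$$
Put $I'=I_i\cap[0,\sigma)$ and
$$G=\{\sigma\le t_i\}=\{\Delta_iK\ge\ell\},\qquad K'=\int_{I'}dK\le\ell,\qquad p=E_i1_G,\qquad x=E_iK'.$$
Note that $K'=\Delta_iK$ on $G^c$. The constants $C$ below do not depend on $\ell$.

**Lemma 5.3.** *If $\Delta_iK\le c$ and $s=\sqrt{e^c-1}$, then*
$$E_i[w^21_{G^c}]\le4x,\qquad|E_i[w1_G]|\le2\sqrt{px},\qquad\kappa\le E_iw^2\le4x+s^2(\sqrt p+2\sqrt x)^2.$$

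*Proof.* Let $D'=\mathcal E(-1_{I'}\cdot N)$, $D''=\mathcal E(-1_{I_i\setminus I'}\cdot N)$ and $w'=1-D_T'$. Then $1-w=D_T'D_T''$, and $w=w'$ on $G^c$. The quantity $v=E_i(w')^2$ is finite by (2.1), and
$$v=E_i\int_{I'}(D_{t-}')^2\,dK_t\le E_i[(1-w')^2K']\le2x+2\ell v.$$
So $v\le4x$, which gives the first bound. The second follows because $E_iw=E_iw'=0$ implies $E_i[w1_G]=E_i[w'1_G]$.

The variable $D_T'1_G$ is $\mathcal F_{\sigma-}$-measurable, and $D''=1$ before $\sigma$. By (2.1) and predictable stopping, $E[(D_T'')^2\mid\mathcal F_{\sigma-}]\le e^c$. Hence
$$1+E_iw^2\le1+v+s^2E_i[(1-w')^21_G]\le1+v+s^2(\sqrt p+\sqrt v)^2.\qquad∎$$

**Lemma 5.4.** *Suppose that either*

1. *$q\in(1,2]$ and $\Delta_iK\le c$, where $0<c<\log(1+4/q^2)$; or*
2. *condition (c) holds and $q>1$ is sufficiently close to $1$, depending only on the market and $\theta$.*

*Then there are $\eta>0$ and $C_0>0$, independent of $\ell$, of the step and of the partition, such that*
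$$E_i\big[|1-u|^q1_{G^c}\big]\le1-\eta p+C_0x,\qquad\kappa\le C_0(p+x).\tag{5.3}$$

*Proof.* In both cases the bound on $\kappa$ follows from Lemma 5.3.

*Case 1.* Here $s=\sqrt{e^c-1}<2/q$, so $\alpha:=q/s>q/2$. Concavity of $z\mapsto z^{q/2}$ gives $|1-u|^q\le1-qu+\frac q2u^2$. We use $E_iu=0$, add the term $\alpha E_i[wu-u^2]$, which vanishes by (3.1), and maximise pointwise over $u$:
$$\begin{aligned}
E_i\big[|1-u|^q1_{G^c}\big]&\le1-p+E_i\big[\big((q+\alpha w)u-\alpha u^2\big)1_G\big]+E_i\big[\big(\alpha wu-(\alpha-\tfrac q2)u^2\big)1_{G^c}\big]\\
&\le1-p+\frac{E_i[(q+\alpha w)^21_G]}{4\alpha}+\frac{\alpha^2E_i[w^21_{G^c}]}{4\alpha-2q}\\
&\le1-p+\Big(\frac{q^2}{4\alpha}+\frac{\alpha s^2}4\Big)p+C(\sqrt{px}+x).
\end{aligned}$$
The last step uses Lemma 5.3. The large bracket equals $qs/2<1$. Young's inequality gives (5.3) with $\eta=\frac12(1-qs/2)$.

*Case 2.* Let $a=\lambda_i^\tau\Delta_iA$. Then $E_ia=\kappa$ and $\operatorname{Var}_ia\le\theta^2\kappa$. By Lemma 3.1 and the Kunita–Watanabe inequality,
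$$|E_i[a1_{G^c}]|\le E_i\int_{I'}|\lambda_i^\tau\,dA|\le C\sqrt{\kappa x}.$$
Therefore
$$(1-p)\kappa=E_i[a1_{G^c}]+\operatorname{Cov}_i(a,1_G)\le C\sqrt{\kappa x}+\theta\sqrt{\kappa p(1-p)}.$$
Let $\bar K=\|K_T\|_\infty$, so that $1+\kappa\le e^{\bar K}$ by (2.1) and (3.1). Where $1-p\ge e^{-\bar K}/2$, the last display gives $\sqrt{(1-p)\kappa}\le C\sqrt x+\theta\sqrt p$. Elsewhere, $(1-p)(1+\kappa)\le\frac12$. In both situations,
$$(1-p)(1+\kappa)\le1-\tfrac12(1-\theta^2)p+Cx.$$
By the Cauchy–Schwarz inequality and $\sqrt z\le(1+z)/2$,
$$E_i\big[|1-u|1_{G^c}\big]\le1-\tfrac14(1-\theta^2)p+Cx.$$
Also $E_i(1-u)^2=1+\kappa\le1+C(p+x)$. Since $z^q\le(2-q)z+(q-1)z^2$ for $z\ge0$, we obtain (5.3) for $q$ close to $1$. ∎

**Lemma 5.5.** *If (5.3) holds for all $\ell\in(0,\frac14]$, then there is a $b$, depending only on $\eta$ and $C_0$, such that*
$$E_i\big[|1-u|^qe^{-b\Delta_iK}\big]\le1.$$

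*Proof.* From $\frac14-u^2\le|1-u|^q\le2+2u^2$ we get
$$E_i\big[|1-u|^qK'1_{G^c}\big]\ge\tfrac x4-\ell(p+\kappa),\qquad E_i\big[|1-u|^q1_G\big]\le2(p+\kappa).$$
Let $\beta=4(C_0+1)$, $\ell\le1/(2\beta)$ and $b\ge2\beta$. Then
$$e^{-b\Delta_iK}\le(1-\beta K')1_{G^c}+e^{-b\ell}1_G.$$
With (5.3), this yields
$$E_i\big[|1-u|^qe^{-b\Delta_iK}\big]\le1-\eta p-x+(\beta\ell+2e^{-b\ell})(1+C_0)(p+x).$$
Choose first $\ell$ small and then $b$ large. ∎

*Proof of Theorem 5.2.* By Theorem 5.1, it suffices to bound $\Gamma_q(\tau_n)$ for large $n$. We need some $q>1$ for the first assertion and $q=2$ for the second.

(a) The process $l\mapsto D_{k,l}^2/\prod_{k<i\le l}(1+\kappa_i)$ is a martingale. Hence $\Gamma_2(\tau)\le\exp\|K_T^\tau\|_\infty$.

(b) We use a Khasminskii-type argument. With $C$ from Lemma 3.1, choose $h$ such that $C\omega(2h)\le\frac18$, and let $|\tau|\le h$. Group the steps according to which interval $[jh,(j+1)h)$ contains $t_{i-1}$. Within a group, the potential of the $\kappa_i$ is at most $\frac18$. If the steps $k+1,\dots,l$ lie in one group, the argument for (2.2) and Doob's inequality give
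$$E[D_{k,l}^2\mid\mathcal F_{t_k}]=1+E\Big[\sum_{k<i\le l}D_{k,i-1}^2\kappa_i\ \Big|\ \mathcal F_{t_k}\Big]\le1+\tfrac12E[D_{k,l}^2\mid\mathcal F_{t_k}].$$
Each group thus contributes a factor of at most $2$, and $\Gamma_2(\tau)\le2^{T/h+1}$.

(c) and (d). In case (c), take $q$ from Lemma 5.4. In case (d), choose $q>1$ with $c<\log(1+4/q^2)$; if $c<\log2$, take $q=2$. Lemma 5.5 applies to all but at most $j_0$ steps, with $j_0=0$ in case (c). On the other steps, $E_i|1-u_i|^q\le1+\kappa_i\le e^{\bar K}$, where $\bar K=\|K_T\|_\infty$. Successive conditioning gives $\Gamma_q(\tau_n)\le e^{(b+j_0)\bar K}$. ∎

**Corollary 5.6.** *Let $|\tau_n|\to0$ a.s. The LMVE strategies converge if $\|K_T\|_\infty<\log5$, and the FS integrands converge if $\|K_T\|_\infty<\log2$. Both converge in each of the following cases.*

1. *The partitions are deterministic, and $dK\le dg$ for a finite deterministic increasing RCLL function $g$, whose jumps may have any size.*
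2. *$K$ is bounded and continuous, and the partitions contain the finitely many times $\inf\{t:K_t\ge j/2\}\wedge T$, $j\in\mathbb N$.*

*If $g$ in case 1 is Lipschitz, then $\|\hat\vartheta^{\tau_n}-\hat\vartheta\|\le C\big(d_{\tau_n}(\hat\vartheta)+|\tau_n|^{1/2}\big)$ for large $n$.*

*Proof.* In all cases $K$ is bounded, so (R) holds, and we apply (d). In cases 1 and 2 take $c=\frac12<\log2$. There are at most $2(g(T)-g(0))$ exceptional steps in case 1 and none in case 2. The last bound follows from part 2 of Theorem 5.1 and (4.2). ∎

**Remark 5.7.** After localisation, the computation for (b) applies to $\mathcal E(-N)$ and shows that $\omega(h)\to0$ implies (R). This covers some unbounded tradeoffs. An example is $dS_t=|W_t|^{-1/4}dt+dW_t$, for which $\omega(h)\le Ch^{3/4}$.

## 6 Sharpness of the constants

**Theorem 6.1.** *Let $T=3$, let the filtration be generated by a Brownian motion $W$, and let $\tau_n$ be the uniform partition of mesh $2^{-n}$. There are continuous one-dimensional price processes as in Section 2 with the following properties.*

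1. *For the first, $K_T\le\log5$, and $\hat\vartheta^{\tau_n}=-z_n$ on $(0,1]$ for an unbounded sequence of real numbers $z_n$. In particular, the LMVE strategies do not converge, even in $P\otimes d\langle M\rangle$-measure.*
2. *For the second, $K_T\le\log2$, and $\sup_n\|\Xi^{\tau_n}H\|=\infty$ for some $H\in L^2$.*

The idea is to offer a single investment opportunity at a random date. The true probability that it has not yet occurred decays much faster than the weight of this event under the discrete minimal density.

*Proof.* Take $q=1$ for part 1 and $q=2$ for part 2. Put $s=2/q$ and $c=\log(1+s^2)$.

*One period.* Fix a time interval and $p\in(0,1)$. Let $G$ be an event of probability $p$ determined by the increment of $W$ over the first half of the interval. During that half, the price moves by the martingale
$$y\big(P(G\mid\mathcal F_t)-p\big),\qquad y=\frac s{2\sqrt{1-p}}-\frac{s^2}2.$$
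Rescale the increments of $W$ on the second half to a Brownian motion $(\beta_v)_{0\le v\le c}$, and let $Y_v=e^{-\beta_v-v/2}$. During the second half, the price moves by $\frac121_G(e^c-e^{c-v}Y_v)$. This process has differential $\frac121_Ge^{c-v}Y_v(d\beta_v+dv)$, so $K$ increases by $c1_G$.

The total price increment is $u+\kappa$, where
$$u=\frac{s\,(1_G-p)}{2\sqrt{1-p}}+\frac121_G(1-Y_c),\qquad\kappa=\frac{s^2p}2.$$
Since $\operatorname{Var}Y_c=s^2$, we have $Eu=0$ and $Eu^2=\kappa$. If the interval is a step of the partition, then $\lambda_i^\tau=1$, $u_i=u$ and $\kappa_i=\kappa$. On $G^c$ we have $1-u\ge1+p/q$, and hence
$$a:=E[(1-u)^q1_{G^c}]\ge(1-p)(1+p)=1-p^2.$$

*One run.* For $j\ge1$, divide $[2,3]$ into $2^j$ equal intervals and let $p=2^{-j/2}$. Use the above dynamics on successive intervals, and keep the price constant after the first interval in which $G$ occurs. Call the resulting process $X^j$, with $X_2^j=0$. It is independent of $\mathcal F_2$, and its tradeoff is at most $c$.

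Each active interval contributes at most $Cp$ to the variance of the martingale part, and the expected number of active intervals is at most $1/p$. So these variances are bounded uniformly in $j$. Moreover, since $(1-2^{-j})^{2^j}\ge\frac14$,
$$\Lambda_j:=\kappa\sum_{l=0}^{2^j-1}a^l\ge\frac{s^2}8\,2^{j/2}.\tag{6.1}$$

*The market.* Let $\nu$ be a probability distribution on $\{1,2,\dots\}$, and let $J$ be a function of $W_2-W_1$ with law $\nu$. With $F=\{W_1>0\}$, set
$$S_t=P(F\mid\mathcal F_t)\quad(0\le t\le2),\qquad S_t=1_F(1+X_t^J)\quad(2\le t\le3).$$
This process is continuous and satisfies the structure condition with $K_T\le c$. Its martingale part is square-integrable. So is the variation of $A$, by the Kunita–Watanabe inequality.

*Part 2.* Choose $\nu$ with full support. On $F\cap\{J=n\}$, the discrete minimal density of $\tau_n$ over $[2,3]$ has conditional second moment $1+\Lambda_n$ given $\mathcal F_2$. By (6.1), $\Gamma_2(\tau_n)\to\infty$, and part 1 of Theorem 5.1 gives the claim.

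*Part 1.* Let $z_{n,j}$ be the value at time $2$ of the recursion (3.3) for $X^j$ along $\tau_n$. It is deterministic and does not depend on $\nu$. For fixed $n$ it is bounded in $j$, because $\kappa_i\le e^c-1=4$. For $j=n$, the recursion gives $z_{n,n}=\Lambda_n\to\infty$.

By the Banach–Steinhaus theorem, there is a $\nu\in\ell^1$ for which $z_n:=\sum_j\nu_jz_{n,j}$ is unbounded. Passing to its positive or negative part and normalising, we may take $\nu$ to be a probability distribution.

In the corresponding market, the discrete expected future gain at time $2$ is $1_Fz_{n,J}$. On $[0,2]$ the price is a martingale, so $u_i=0$ there. As $J$ is independent of $\mathcal F_1$, it follows that $Z_i^{\tau_n}=z_nS_{t_i}$ for $t_i\le1$. Now (3.3) gives $\hat\vartheta^{\tau_n}=-z_n$ on $(0,1]$. ∎

**Remark 6.2.** In the second market the LMVE strategies converge, by Corollary 5.6. So their convergence does not require that of all FS integrands. In the first market, adding the single trading date $\inf\{t:K_t\ge1\}\wedge T$ to each dyadic partition restores convergence, by Theorem 5.2(d).
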